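# An Asymptotically Sharp Upper Bound Theorem for Dynamic Linear Programs

Claude

*Autonomous unpublished manuscript*

## PREFACE

The dynamic simplex method of Propoi and Krivonozhko moves from one basic feasible control to another. Each move is cheap because the past influences the future only through the state vector. This paper asks whether the dimension of that vector also limits the number of basic feasible controls. It does, and we determine by how much. The results are asymptotic in the state dimension. They concern the number of these controls, and do not assert that a simplex path visits all of them.

## ABSTRACT

Consider dynamic linear programs with $n$ state variables, a bounded number of controls per step, and altogether $N$ controls and $M$ independent constraints. Let $n,M,N\to\infty$, with $M/N$ tending to a limit in $(0,1)$, and put

$$\xi=\frac{nN}{2\sqrt{M(N^2-M^2)}}.$$

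We compare the largest possible number of basic feasible controls with McMullen's bound for unstructured linear programs. If $\xi$ has a positive limit, the ratio tends to Kolmogorov's distribution function at that limit. If $\xi\to0$, the logarithm of the ratio is asymptotic to $-\pi^2/(8\xi^2)$.

For fixed numbers $r$ of controls and $m<r$ of constraints per step, and horizons much longer than $n^3$, the maximal growth exponent per step falls short of McMullen's by $(1+o(1))\pi^2m(r^2-m^2)/(2r^2n^2)$. Time-invariant problems built from B-splines attain this value.

## INTRODUCTION

In dynamic linear programming (DLP), a basis can be represented by one local basis for each step. Propoi and Krivonozhko [1, Theorem 10.1] showed that at most $n$ basic columns have to be carried from one step to the next. This gives a bound on the number of bases. That bound ignores feasibility, however, and for large $n$ it is exponentially weaker than McMullen's Upper Bound Theorem [2]. McMullen's theorem, in turn, ignores the dynamics. We ask for the bound that takes both into account.

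Vertex bounds have been studied for other restricted classes, including polyhedra with $0,1$ constraint matrices [3] and Minkowski sums [4]. Closest in spirit is the work of Fukuda and Szedlák [5] on two variables per inequality. They show that this class misses McMullen's bound in dimension at least four, but their upper estimate has the same asymptotic order as his. We know of no earlier sharp estimate in terms of the state dimension.

The obvious construction is a product of dual cyclic polytopes, each occupying about $n$ steps. It loses order $(\log n)/n$ in the exponent per step. We show that the true loss is of order $n^{-2}$ and find its constant. We also show that McMullen's bound becomes asymptotically attainable exactly when $n$ is much larger than $\sqrt N$.

The upper estimate starts from Stanley's proof of the Upper Bound Theorem [6], in which vertices are counted by monomials. The new step (Theorem 4.1) imposes the Dehn–Sommerville relations of all time intervals at once. Apart from a negligible set, the remaining monomials correspond to walks in a strip. The lower estimate uses Gale's evenness condition [7] and its connection with total positivity [8], with B-splines in place of polynomials. It produces walks in a strip of asymptotically the same width.

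## 1. STATEMENT OF THE PROBLEM

**Problem 1.1.** Maximize a linear function of $x(T)$ subject to $x(0)=x^0$ and

$$x(t+1)=A(t)x(t)+B(t)u(t),$$

$$G(t)x(t)+D(t)u(t)=f(t),\qquad u(t)\ge0\qquad(t=0,\dots,T-1).$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^{r(t)}$ and $f(t)\in\mathbb R^{m(t)}$, with $m(t)\ge0$. The canonical form of [1] has constant $r(t)$ and $m(t)$; varying dimensions are one of the variants mentioned there.

Put $N=\sum r(t)$, $M=\sum m(t)$ and $d=N-M$. Eliminating the states gives a system

$$Wu=h,\qquad u\ge0, \tag{1.1}$$

whose $M\times N$ matrix has its columns ordered by time. We assume that $W$ has rank $M$. This holds, for example, if every $D(t)$ has full row rank.

**Definition 1.1.** A *basic feasible control* is a vertex of the polyhedron (1.1). Let $V_r(N,M,n)$ be the largest number of such controls among problems with the given $N,M,n$ and with $r(t)\le r$ for all $t$. Degenerate and unbounded polyhedra are allowed.

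Write $b_k=\binom{M-1+k}{k}$. McMullen's bound for $d$-polytopes with $N$ facets is

$$U=U(N,M)=\sum_{k=0}^{d}b_{\min(k,d-k)}. \tag{1.2}$$

Kolmogorov's distribution function is

$$K(x)=\frac{\sqrt{2\pi}}{x}\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8x^2)},\qquad K(\infty)=1. \tag{1.3}$$

**Theorem 1.1.** *Fix $r\ge1$. Let $n,M,N\to\infty$ with $M/N\to\mu\in(0,1)$. Put $V=V_r(N,M,n)$ and*

$$\xi=\frac{nN}{2\sqrt{M(N^2-M^2)}}.$$

*(a) If $\xi\to\xi_0\in(0,\infty]$, then $V/U\to K(\xi_0)$.*

*(b) If $\xi\to0$, then $\xi^2\log(V/U)\to-\pi^2/8$.*

For the canonical form, fix integers $1\le m<r$. Let $v(T,n)$ be the largest number of basic feasible controls when $r(t)=r$ and $m(t)=\operatorname{rank}D(t)=m$ for all $t$. Stirling's formula gives $\log U(rT,mT)=HT+O(\log T)$, where

$$H=\frac{r+m}{2}\log\frac{r+m}{2}-m\log m-\frac{r-m}{2}\log\frac{r-m}{2}.$$

**Theorem 1.2.** *Fix $1\le m<r$. If $n\to\infty$ and $T/n^3\to\infty$, then*

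$$\frac1T\log v(T,n)=H-(1+o(1))\,\frac{\pi^2m(r^2-m^2)}{2r^2n^2}. \tag{1.4}$$

*The same formula holds if $A,B,G,D$ are required to be independent of $t$ and $f=0$.*

For example, with two controls and one constraint per step, the maximal growth factor per step is $\frac{3\sqrt3}{2}\bigl(1-(3\pi^2/8+o(1))n^{-2}\bigr)$.

**Consequence 1.1.** *For all fixed $n$ and $1\le m<r$, we have $\limsup_{T\to\infty}T^{-1}\log v(T,n)<H$.*

Indeed, (1.4) gives this for large $n$, and $v(T,n)$ is nondecreasing in $n$.

## 2. AUXILIARY PROBLEM

We first replace (1.1) by a banded system with at least as many vertices. Denote the columns of $W$ by $W_j$. Let $\mathcal L_{\le j}$, $\mathcal L_{>j}$ and $\mathcal L_{\ge j}$ be the spans of the indicated columns.

**Definition 2.1.** The *width* of $W$ is $\max_j\dim(\mathcal L_{\le j}\cap\mathcal L_{>j})$.

**Lemma 2.1.** *If $r(t)\le r$ for all $t$, the matrix in (1.1) has width at most $n+r$.*

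*Proof.* Let column $j$ belong to step $t$. For $u\in\ker W$, obtain $u^-$ by setting the coordinates after $j$ to zero. The intersection in Definition 2.1 is the image of the linear map $u\mapsto Wu^-$ on $\ker W$.

Consider the trajectory of $u$ with $x(0)=0$. If $x(t)=0$ and $u(t)=0$, then $u^-$ satisfies the homogeneous constraints before step $t$, and its states and controls vanish from step $t$ on. Thus $Wu^-=0$. The map therefore has rank at most $n+r$. ∎

**Definition 2.2.** A system (1.1) is a *$\nu$-band system* if the following conditions hold.

1. $W$ has rank $M$, and the feasible set is nonempty and bounded.
2. Every column is nonzero, and its nonzero entries lie within $\nu$ consecutive rows.
3. For every interval $J$ of rows, the restriction of $h$ to $J$ is not in the span of fewer than $|J|$ columns restricted to $J$.

**Lemma 2.2.** *Suppose that (1.1) has rank $M$, width at most $\omega$, and at least two vertices. Then some $(\omega+3)$-band system of the same size has at least as many vertices.*

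*Proof.* *Boundedness.* Since there are two vertices, $h\ne0$. Choose a surjection $\Pi:\mathbb R^M\to\mathbb R^{M-1}$ with kernel $\mathbb Rh$, and consider

$$\Pi Wu=0,\qquad\sum_j u_j=1,\qquad u\ge0. \tag{2.1}$$

Let $u$ be a vertex of (1.1). If $u'$ is supported on the support of $u$ and $\Pi Wu'=0$, then $u'$ is a multiple of $u$. Hence $u/\sum u_j$ is a vertex of (2.1). Different vertices of (1.1) are not proportional, so they have different images.

The row of ones is independent of the rows of $\Pi W$, because (2.1) is feasible. Thus (2.1) has rank $M$. The rank of any set of columns has increased by at most one, so the width is at most $\omega+2$. From now on $W,h$ denote the data of (2.1).

*Nondegeneracy.* Replace $h$ by $h+W\delta$, where $\delta$ is a small generic positive vector. The new polytope is nondegenerate and contains the old one translated by $\delta$. By compactness it converges to the old one as $\delta\to0$. Every old vertex is the unique maximizer of a linear function, so there is a new vertex near it. No vertices are lost.

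Nondegenerate vertices survive all further sufficiently small perturbations. So do the rank and the existence of a strictly positive combination of the rows. The latter ensures boundedness and nonzero columns.

*Band form.* Extend the spaces $\mathcal L_{\le j}$ and $\mathcal L_{\ge j}$ to complete flags $(E_i)$ and $(F_i)$, indexed by dimension. Write $\mathcal L_{\le j}=E_{p_j}$ and $\mathcal L_{\ge j}=F_{q_j}$. Then

$$W_j\in E_{p_j}\cap F_{q_j},\qquad E_{p_j}+F_{q_j}=\mathbb R^M,\qquad p_j+q_j-M\le\omega+3.$$

Take a generic linear map $Q$ near the identity. By transversality, $E_{p_j}\cap QF_{q_j}$ contains a vector near $W_j$. Replace $W_j$ by that vector.

The flags $(E_i)$ and $(QF_i)$ are in general position. Hence there is a basis whose first $i$ vectors span $E_i$ and whose last $i$ vectors span $QF_i$, for every $i$. In this basis column $j$ is supported on rows $M-q_j+1,\dots,p_j$. A final generic perturbation of $h$ gives condition 3. ∎

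The last step is related to the minimal-span matrices of trellis theory [9].

## 3. LOCAL ALGEBRAS

Consider a feasible system of the form (1.1) with $L$ independent rows and $L+e$ columns. Suppose that its right-hand side is not in the span of fewer than $L$ columns. Associate with column $j$ the linear form $\varphi_j=\sum_iW_{ij}y_i$.

Call a set $F$ of columns *forbidden* if no feasible $u$ vanishes on $F$. The *algebra of the system* is

$$R=\mathbb R[y_1,\dots,y_L]\Big/\Bigl(\prod_{j\in F}\varphi_j:\ F\text{ forbidden}\Bigr).$$

Let $R_k$ be its part of degree $k$.

**Theorem 3.1** (see [6], [10, Chapters II and III]). *If the feasible set is bounded, then $\dim R$ is its number of vertices. Moreover, $R_k=0$ for $k>e$, and $\dim R_k=\dim R_{e-k}$ for $0\le k\le e$.*

To match the usual formulation, note that the feasible set is a simple $e$-polytope. The algebra $R$ is the face ring of the dual boundary complex modulo the linear system of parameters given by $\ker W$. Its graded dimensions form the $h$-vector, whose symmetry is the Dehn–Sommerville theorem.

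**Lemma 3.1.** *Whether or not the feasible set is bounded, $R_k=0$ for $k>e$, and $\dim R_k\le\binom{L+e-k}{L}$ for $k\le e$.*

*Proof.* Add a variable $u_0\ge0$ and the equation $u_0+\sum u_j=C$. Choose $C$ generic and so large that every nonempty face contains a point with $\sum u_j<C$. Theorem 3.1 applies to the new system. Its algebra $\widetilde R$ has one additional variable $y_0$.

Set $y_0=0$. Relations involving column $0$ become zero, and the others become relations of $R$. Thus $R$ is a quotient of $\widetilde R$. Finally, $\dim\widetilde R_k=\dim\widetilde R_{e-k}$ is at most the number of monomials of degree $e-k$ in $L+1$ variables. ∎

Now fix a $\nu$-band system. For an interval $J$ of rows, let $N(J)$ be the set of columns with a nonzero entry in $J$, and put

$$d(J)=|N(J)|-|J|.$$

**Definition 3.1.** The *local algebra* $R(J)$ is the algebra of the subsystem with rows $J$ and columns $N(J)$. We write $R=R([1,M])$.

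For intervals $J\subseteq I$, let $\partial J$ consist of the rows of $I\setminus J$ at distance less than $\nu$ from $J$. It is a union of at most two intervals, each shorter than $\nu$.

**Lemma 3.2.** *Let $\mathcal E$ be a monomial basis of $R(J)$. In $R(I)$, every monomial in the variables of $J$ is a linear combination of monomials of the same degree, each the product of an element of $\mathcal E$ and a monomial in the variables of $\partial J$.*

*Proof.* A set forbidden for $J$ is also forbidden for $I$. For $j\in N(J)$, the forms $\varphi_j$ of the two subsystems differ by a linear form in the variables of $\partial J$.

Expand the given monomial in terms of $\mathcal E$ and the relations of $R(J)$. Replace each relation by the corresponding relation of $R(I)$. Every error term involves only variables of $J\cup\partial J$ and has smaller degree in the variables of $J$. Induction on that degree completes the proof. ∎

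## 4. CONNECTION WITH WALKS IN A STRIP

In Sections 4–7 we work along a sequence as in Theorem 1.1, with $\nu=n+r+3$. Put

$$a=\frac{d}{2M},\qquad z=\frac{a}{1+a},\qquad\sigma^2=a(1+a),\qquad s=\nu^{2/3},\qquad w=\Bigl(a+\frac12\Bigr)\nu+4s.$$

Then $a$ has a finite positive limit, and

$$w\sim\frac{nN}{2M},\qquad\frac{w}{2\sigma\sqrt M}\sim\xi. \tag{4.1}$$

Positive constants $c,C$ depend only on $\mu$.

Identify a monomial with its exponent vector $X$. We measure sets of monomials by taking the $X_i$ independent, with

$$\Pr(X_i=k)=(1-z)z^k\qquad(k=0,1,\dots).$$

These variables have mean $a$ and variance $\sigma^2$. A monomial of degree $k$ in $L$ variables has probability $(1-z)^Lz^k$. Conditioning on the degree therefore gives the uniform distribution.

Write $X(J)=\sum_{i\in J}X_i$, and let $X_J$ be the restriction of $X$ to $J$. For every monomial basis $\mathcal E$ of $R(J)$,

$$\Pr\bigl(X_J\in\mathcal E,\ X(J)=k\bigr)\le\frac{z^{2k-d(J)}}{1-z}. \tag{4.2}$$

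This follows from Lemma 3.1, since $\binom{L+e-k}{L}(1-z)^{L+1}z^{e-k}$ is a probability and hence at most one.

Let $g_i$ be the number of columns whose first nonzero entry is in row $i$. Define

$$Z(J)=\sum_{i\in J}\Bigl(X_i-\frac{g_i-1}{2}\Bigr),\qquad Z_i=Z([1,i]),\qquad Z_0=0.$$

In particular, $Z_M=\deg X-d/2$.

**Definition 4.1.** A monomial in the variables of an interval $I$ is *regular* if $Z(J)\le w$ for every interval $J\subseteq I$, and $Z(J)\le3s$ for every such interval that begins at row $1$.

**Theorem 4.1.** *The algebra $R(I)$ is spanned by the regular monomials together with a set of exceptional monomials of probability at most $C|I|^2e^{-c\nu^{1/3}}$.*

Rewriting on one interval can spoil the bound on an overlapping interval, so repeated rewriting need not terminate. The proof avoids repetition: a single rewriting already leads into the exceptional set.

*Proof.* Fix a monomial basis $\mathcal E(J)$ of each local algebra. Call $X$ *exceptional* if, for some interval $J\subseteq I$, either

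(i) $|J|<\nu$ and $\bigl|X(J)-a|J|\bigr|\ge s/2$; or

(ii) $X_J\in\mathcal E(J)$ and $X(J)\ge d(J)/2+s$.

For one interval, Chernoff's inequality bounds the probability of (i) by $2e^{-cs^2/\nu}$. By (4.2), the probability of (ii) is at most $Cz^{2s}$. Summing over $J$ gives the stated bound.

Let $X$ be nonexceptional. There are two cases.

*Case 1: $X(J)\ge d(J)/2+3s$ for some $J$.* Apply Lemma 3.2 to $X_J$. It expresses $X$ through monomials $X'$ with $X'_J\in\mathcal E(J)$ and

$$X'(J)+X'(\partial J)=X(J)+X(\partial J).$$

If $X'(J)\ge d(J)/2+s$, then $X'$ satisfies (ii). Otherwise

$$X'(\partial J)>X(\partial J)+2s\ge a|\partial J|+s,$$

so $X'$ satisfies (i) on a component of $\partial J$. Thus $X$ lies in the span of the exceptional monomials.

*Case 2: $X(J)<d(J)/2+3s$ for all $J$.* We show that $X$ is regular. If $J$ begins at row $1$, then $d(J)=\sum_{i\in J}(g_i-1)$, and hence $Z(J)<3s$. If $|J|<\nu$, then $Z(J)\le(a+\frac12)|J|+s/2\le w$.

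If $|J|\ge\nu$, delete its first $\nu-1$ rows to obtain $J'$. Every column in $N(J')$ has its first nonzero entry in $J$. Therefore

$$d(J')\le\sum_{i\in J}(g_i-1)+\nu-1.$$

Also, $X(J)\le a(\nu-1)+s/2+d(J')/2+3s$. Together these inequalities give $Z(J)\le w$. ∎

## 5. ESTIMATES FOR THE WALKS

Put $S_i=\sum_{l\le i}(X_l-a)$. We use the following classical facts as $L\to\infty$. Paths are interpolated linearly, and time is scaled to $[0,1]$.

**(A)** The path $S_i/(\sigma\sqrt L)$, $0\le i\le L$, converges in distribution to Brownian motion. The probability that Brownian motion stays in $[-x,x]$ up to time $1$ is at most $(4/\pi)e^{-\pi^2/(8x^2)}$. For the Brownian bridge this probability equals $K(x)$. See [11].

**(B)** Uniformly in the integer $k$, the local limit theorem gives

$$\sigma\sqrt{2\pi L}\,\Pr\bigl(X([1,L])=k\bigr)=e^{-(k-aL)^2/(2\sigma^2L)}+o(1).$$

**(C)** If $k=aL+O(\sqrt L)$, then, conditionally on $X([1,L])=k$, the path $(S_i-iS_L/L)/(\sigma\sqrt L)$ converges to the Brownian bridge.

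Fact (C) is a case of [11, Theorem 24.2]. That theorem applies to exchangeable increments with sum zero, provided that their sum of squares tends to one and their maximum modulus tends to zero in probability. Without conditioning, a fixed deviation from either of these limits has probability $O(1/L)$, by fourth moments. By (B), the conditioning event has probability of order $L^{-1/2}$. Both hypotheses therefore hold conditionally.

**Lemma 5.1.** *Suppose that $x_L/(\sigma\sqrt L)\to x\in(0,\infty)$. Let $\mathcal T$ be the event that $|S_i-\psi_i|\le x_L$ for $0\le i\le L$, where the $\psi_i$ are arbitrary numbers that may depend on $L$. Then*

$$\limsup\Pr(\mathcal T)\le\frac4\pi e^{-\pi^2/(8x^2)}.$$

*If $k=aL+O(1)$, then also $\limsup\Pr(\mathcal T\mid X([1,L])=k)\le K(x)$.*

*Proof.* By Skorokhod's representation, couple the scaled path with its limit so that their uniform distance tends to zero in probability. For every $\delta>0$, the probability in question is at most $o(1)$ plus the Gaussian measure of some translate of the uniform ball of radius $x+\delta$.

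Anderson's inequality [12] says that translation cannot increase the centered Gaussian measure of a symmetric convex set. Apply it, use (A), and let $\delta\to0$. ∎

The next lemma uses the standard block method for small deviations, as in [13].

**Lemma 5.2.** *Suppose that $w'\to\infty$, $L/w'^2\to\infty$ and $k=aL+O(1)$. Then*

$$\Pr\Bigl(\max_{i\le L}|S_i|\le\frac{w'}2\ \Big|\ X([1,L])=k\Bigr)\ge\exp\Bigl(-(1+o(1))\frac{\pi^2\sigma^2L}{2w'^2}\Bigr).$$

*Proof.* Fix $0<\varepsilon<1/8$ and $\Lambda\ge1$. Divide $[1,L]$ into $p\sim\sigma^2L/(\Lambda w'^2)$ segments of nearly equal length. Prescribe values of $S$ in $[-\varepsilon w',\varepsilon w']$ at the $p-1$ inner junctions, and the value $k-aL$ at the end. Each inner junction allows at least $\varepsilon w'$ values.

For large $w'$, each segment has its prescribed increment with probability at least $1/(3\sqrt\Lambda\,w')$, by (B). Given that increment, it stays within $(\frac12-2\varepsilon)w'$ of its chord with probability at least

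$$\theta=\exp\Bigl(-\frac{\pi^2\Lambda}{2(1-4\varepsilon)^2}\Bigr),$$

by (C) and (1.3). These bounds are uniform, since (B) and (C) hold along every sequence of prescribed increments.

Sum over the junction values and divide by $\Pr(X([1,L])=k)$, which is eventually at most $1/(\varepsilon w')$. The required probability is at least $(\varepsilon\theta/(3\sqrt\Lambda))^p$. Take logarithms, and let first $\Lambda\to\infty$ and then $\varepsilon\to0$. ∎

## 6. UPPER BOUND

We prove the upper estimates in Theorem 1.1. Section 7 shows independently that $V\ge2$ eventually. By Lemmas 2.1 and 2.2 and Theorem 3.1, there is then a $\nu$-band system with

$$V\le\sum_{k=0}^d\dim R_{\min(k,d-k)},\qquad\dim R_k\le b_k. \tag{6.1}$$

In particular $V\le U$, which suffices when $\xi_0=\infty$.

### Case 1: $\xi\to\xi_0\in(0,\infty)$

Here $M=O(\nu^2)$. For $k\le d/2$, the ratios $b_{k-1}/b_k=k/(M-1+k)$ are bounded away from one. The terms of (1.2) and (6.1) with $\min(k,d-k)<d/2-C_0$ thus form an arbitrarily small fraction of $U$ when $C_0$ is large. It suffices to consider $k=d/2-O(1)$.

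A regular monomial of degree $k$ satisfies

$$k-d/2-w\le Z_i\le3s\qquad(0\le i\le M),$$

by Definition 4.1 applied to $[i+1,M]$ and $[1,i]$. The difference $Z_i-S_i$ is deterministic. By (4.1) and Lemma 5.1, the regular monomials form a fraction at most $K(\xi_0)+o(1)$ of the monomials of degree $k$.

By Theorem 4.1 and (B), the exceptional ones form a fraction $O(M^{5/2}e^{-c\nu^{1/3}})=o(1)$. Hence $\dim R_k\le(K(\xi_0)+o(1))b_k$, and $\limsup V/U\le K(\xi_0)$.

### Case 2: $\xi\to0$

Now the exceptional set of the whole horizon may be too large, so we apply Theorem 4.1 to separate blocks.

Fix $\varepsilon\in(0,1)$ and an integer $q\ge1$. Fix $\Lambda\ge1$ so large that

$$\rho=\frac6\varepsilon\exp\Bigl(-\frac{\pi^2\Lambda}{2(1+2\varepsilon)^2}\Bigr)<\frac12.$$

Put

$$\eta=\frac{\log(1/\rho)}{\varepsilon w},\qquad p=\Bigl\lfloor\frac{\sigma^2M}{q\Lambda w^2}\Bigr\rfloor\sim\frac1{4q\Lambda\xi^2}.$$

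Divide the rows into $p$ *blocks*, each followed by $\nu$ *free rows*. Each block consists of $q$ *segments*, all of length $(1+o(1))\Lambda w^2/\sigma^2$. The constants $C_1,C_2,C_3$ below may depend on $\mu,\varepsilon,\Lambda$, but not on $q$.

For each block $I$, select a basis $\mathcal B(I)$ of $R(I)$ from the spanning set in Theorem 4.1. Apply Lemma 3.2 to the blocks in turn. Rewriting one block changes only that block and free rows. Thus $R$ is spanned by

$$\mathcal S=\{X:\ X_I\in\mathcal B(I)\text{ for every block }I\}.$$

Put $Y(I)=X(I)-d(I)/2$. Every column starting in $I$ belongs to $N(I)$, so $Y(I)\le Z(I)$. The sets $N(I)$ of different blocks are disjoint, so $\sum_Id(I)\le d+p\nu$. It follows that

$$\Psi:=\sum_IY(I)+\sum_{i\text{ free}}\Bigl(X_i+\frac12\Bigr)\ge\deg X-\frac d2.$$

Let $P_*=(1-z)^Mz^{d/2}$. A monomial of degree $k$ has probability $P_*z^{k-d/2}$. Therefore

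$$\dim R_k\le P_*^{-1}(ze^\eta)^{d/2-k}\,\mathbb E\bigl[e^{\eta\Psi};\ X\in\mathcal S,\ \deg X=k\bigr]. \tag{6.2}$$

We estimate the contributions to this expectation separately.

*Regular monomials of a block.* Call a segment *narrow* if the oscillation of $Z_i$ over it, including its initial value, is at most $(1+\varepsilon)w$. Otherwise call it *wide*. These events are independent for different segments.

On a narrow segment, the path measured from its initial value stays in one of at most $4/\varepsilon$ fixed intervals of length $(1+2\varepsilon)w$. By Lemma 5.1, a segment is eventually narrow with probability at most $\rho$.

For a regular monomial, $Z_i$ never exceeds its running minimum within the block by more than $w$. Each wide segment therefore lowers this minimum by at least $\varepsilon w$. If there are $b$ wide segments, then $Y(I)\le Z(I)\le w-b\varepsilon w$. Hence

$$\mathbb E\bigl[e^{\eta Y(I)};\ X_I\text{ regular}\bigr]\le\rho^{-1/\varepsilon}\,\mathbb E\rho^b\le\rho^{-1/\varepsilon}(2\rho)^q.$$

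*Exceptional monomials of a block.* Those with $Y(I)\le w$ contribute $o(1)$, by Theorem 4.1 and the identity $e^{\eta w}=\rho^{-1/\varepsilon}$. Elements of $\mathcal B(I)$ with $Y(I)>w$ contribute $O(z^w)$, by (4.2), because eventually $ze^\eta<1$. Thus, eventually,

$$\mathbb E\bigl[e^{\eta Y(I)};\ X_I\in\mathcal B(I)\bigr]\le2\rho^{-1/\varepsilon}(2\rho)^q. \tag{6.3}$$

*A block of prescribed degree.* Uniformly in $k'$,

$$\mathbb E\bigl[e^{\eta Y(I)};\ X_I\in\mathcal B(I),\ X(I)=k'\bigr]\le C_1/w. \tag{6.4}$$

If $k'-d(I)/2\le w$, this follows from (B). Otherwise it follows from (4.2).

*Free rows.* Each group of $\nu$ free rows contributes $(\mathbb Ee^{\eta(X_1+1/2)})^\nu\le e^{C\eta\nu}$, which is bounded independently of $q$.

In (6.2), condition on all exponents outside the first block. This prescribes the degree of that block. Use (6.4) for it and (6.3) for the others, and sum the geometric series over $k\le d/2$. By (B), $U\ge b_{\lfloor d/2\rfloor}\ge c/(P_*\sqrt M)$. We obtain

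$$\frac VU\le C_3\frac{\sqrt M}{w}\bigl[C_2(2\rho)^q\bigr]^{p-1}.$$

Since $\sqrt M/w=O(1/\xi)$,

$$\limsup\xi^2\log\frac VU\le\frac{\log C_2+q\log(2\rho)}{4q\Lambda}.$$

Let successively $q\to\infty$, $\Lambda\to\infty$ and $\varepsilon\to0$. The right side tends to $-\pi^2/8$, as required. ∎

## 7. ATTAINMENT OF THE BOUND

For an integer $\kappa\ge2$, let $\beta$ be the cardinal B-spline of order $\kappa$, that is, the $\kappa$-fold convolution of the indicator of $[0,1]$. It is positive on $(0,\kappa)$ and zero elsewhere.

**Theorem 7.1** (see [14, 15]). *If $\tau_1<\dots<\tau_L$, then $\det[\beta(i-\tau_l)]_{i,l=1}^L\ge0$. The determinant is positive exactly when all diagonal entries are positive.*

The usual statement has entries $\beta(\tau_l-i)$. The two forms are equivalent because $\beta(x)=\beta(\kappa-x)$.

For an increasing sequence $(\tau_j)$, put

$$\Gamma_{ij}=(-1)^j\beta(i-\tau_j). \tag{7.1}$$

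**Lemma 7.1.** *Take rows $1,\dots,L$ of $\Gamma$. Suppose that $j_0<\dots<j_L$ alternate in parity and that*

$$0<i-\tau_{j_i}<\kappa-1\qquad(i=0,\dots,L). \tag{7.2}$$

*Then any $L$ of these columns are independent, and the $L+1$ columns have a linear dependence with all coefficients positive.*

*Proof.* Omit the signs $(-1)^j$ and delete column $j_l$. The diagonal entries of the remaining matrix are $\beta(i-\tau_{j_{i-1}})$ for $i\le l$ and $\beta(i-\tau_{j_i})$ for $i>l$. They are positive by (7.2). Thus all maximal minors are positive.

By Cramer's rule, the dependence among the unsigned columns has alternating signs. The factors $(-1)^{j_i}$ make these signs equal. ∎

*Proof of the lower estimates in Theorem 1.1.* Take $\kappa=n-1$, $L=M-1$ and $\tau_j=jM/N-\kappa/2$ for $1\le j\le N$. Consider

$$\Gamma u=0,\qquad\sum_ju_j=1,\qquad u\ge0. \tag{7.3}$$

This is a DLP problem with one control per step. Each row of $\Gamma$ is nonzero on an interval of columns, and we impose it at the last step of that interval. The state stores the partial sums of the rows that have begun but not ended; there are at most $\kappa$ of them. One further state stores the partial sum of the controls, whose equation is imposed at the final step. Hence $n$ states suffice.

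By Lemma 7.1, every alternating set satisfying (7.2) is the support of a vertex of (7.3). The existence of one such set also shows that (7.3) has rank $M$.

Write an alternating set as $j_i=j_{i-1}+1+2X_i$ with integers $X_i\ge0$. If $\sum X_i=k$, then $j_0$ can be any of $1,\dots,d-2k+1$. The total number of alternating sets is therefore

$$\sum_{k\le d/2}(d-2k+1)\binom{M-2+k}{k}=U. \tag{7.4}$$

The equality follows by substituting $b_k=\sum_{l\le k}\binom{M-2+l}{l}$ into (1.2).

Since $1+2a=N/M$, we have

$$i-\tau_{j_i}=\frac\kappa2-\frac MN(j_0+2S_i).$$

When $k=d/2-O(1)$, condition (7.2) thus follows from $\max|S_i|\le w'/2$, for a suitable $w'=nN/(2M)-O(1)\sim w$.

In case (a), fact (C) shows that this inequality holds for a fraction $K(\xi_0)+o(1)$ of the sets with each such $k$. The terms of (7.4) with $k<d/2-C_0$ form an arbitrarily small fraction of $U$ for large $C_0$. Hence $\liminf V/U\ge K(\xi_0)$.

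In case (b), use only $k=\lfloor d/2\rfloor$, whose term in (7.4) is at least $cU$. Lemma 5.2 and (4.1) give $\log(V/U)\ge-(1+o(1))\pi^2/(8\xi^2)$. This completes the proof of Theorem 1.1. ∎

**Consequence 7.1.** *Theorem 1.1 remains true if $V$ is the maximum number of vertices over all $M\times N$ systems (1.1) of rank $M$ and width at most $n$.*

Indeed, the upper estimate used the dynamics only through Lemma 2.1. By the same lemma, the example with $n-1$ states has width at most $n$.

## 8. TIME-INVARIANT PROBLEMS

*Proof of Theorem 1.2.* The upper estimate follows from Theorem 1.1(b) with $M=mT$ and $N=rT$, since $\log T=o(T/n^2)$.

For the lower estimate, assume $n\ge m$. In (7.1) take $\kappa=n+1$ and $\tau_j=(j-1)m/r$ for $j\ge0$. Consider

$$\sum_{j=0}^{rT}\Gamma_{ij}u_j=0\quad(1\le i\le mT),\qquad u_0=1,\qquad u\ge0. \tag{8.1}$$

Put $u_j(t)=u_{rt+j}$ for $1\le j\le r$, and define

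$$x_l(t)=(-1)^{rt}\sum_{j=0}^{rt}\Gamma_{mt+l,j}u_j\qquad(l\ge1).$$

These quantities vanish for $l>n$. Columns after $r(t+1)$ vanish in the rows up to $m(t+1)$, and $\Gamma_{mt+l,rt+j}=(-1)^{rt}\Gamma_{lj}$. Hence (8.1) is equivalent to $u(t)\ge0$, $x_l(0)=\Gamma_{l0}$ and

$$x_l(t+1)=(-1)^r\Bigl(x_{l+m}(t)+\sum_{j=1}^r\Gamma_{l+m,j}u_j(t)\Bigr)\qquad(1\le l\le n),$$

$$x_l(t)+\sum_{j=1}^r\Gamma_{lj}u_j(t)=0\qquad(1\le l\le m).$$

This is a time-invariant problem with $n$ states and $f=0$. The first $m$ columns of $D$ are independent by Theorem 7.1, because $1\le l-\tau_l\le m<\kappa$ for $1\le l\le m$.

Now take $j_0=0$ and $j_i=j_{i-1}+1+2X_i$ for $1\le i\le mT$. With $a=(r-m)/(2m)$,

$$i-\tau_{j_i}=\frac mr(1-2S_i).$$

Put $w_0=nr/(2m)$. Condition (7.2) becomes

$$\frac12-w_0<S_i<\frac12\qquad(0\le i\le mT). \tag{8.2}$$

At $i=mT$, this condition also ensures that $j_{mT}\le rT$. By Lemma 7.1, different sequences satisfying (8.2) give different basic feasible controls.

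Set the first $i_0=\lfloor w_0/(2a)\rfloor$ exponents equal to zero. The walk satisfies (8.2) during these steps and reaches $-w_0/2+O(1)$. Prescribe the sum $k=\lfloor aL\rfloor$ for the remaining $L=mT-i_0$ exponents. The number of choices is

$$\binom{L-1+k}{k}=\exp\bigl(HT+O(n+\log T)\bigr).$$

By Lemma 5.2 with $w'=w_0-O(1)$, the fraction satisfying (8.2) is at least

$$\exp\Bigl(-(1+o(1))\frac{\pi^2\sigma^2mT}{2w_0^2}\Bigr).$$

Finally, $\sigma^2/w_0^2=(r^2-m^2)/(r^2n^2)$ and $n+\log T=o(T/n^2)$. This proves (1.4), including its time-invariant form. ∎

In this example $i-\tau_{j_i}$ differs by $O(r)$ from the number of basic columns carried past the step containing $j_i$. Thus (8.2) is, up to a bounded margin, the restriction in Theorem 10.1 of [1]. The example's vertices are obtained by combining that restriction with Gale's evenness condition.

## CONCLUSION

With a bounded number of controls per step and $M/N$ tending to a limit in $(0,1)$, a dynamic linear program can asymptotically attain McMullen's bound exactly when $n/\sqrt N\to\infty$. Kolmogorov's distribution describes the transition. For fixed $1\le m<r$ and long horizons, the loss in the exponent has order $n^{-2}$, and its leading constant is the same for time-varying and time-invariant data.

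For nondegenerate problems, the upper estimates also bound the number of iterations of the dynamic simplex method under every pivot rule. We have not shown that an improving path can be this long. The exact growth exponent for an individual $n\ge1$ is also not determined here.
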